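# The Sharp Sample Complexity of Vanilla SGD for Single Index Models with Anisotropic Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples vanilla online SGD on one ReLU neuron needs to weakly recover a Single Index Model (SIM) from inputs $x\sim\mathcal N(0,Q)$. Suppose that $\|Q\|=1$, that the target direction has constant variance, and that the information exponent is $k>2$. Braun, Minh and Imaizumi (2025) gave an upper bound of order $(\operatorname{tr}Q)^{k-1}$, up to a diverging factor. We show that the true order is $(\operatorname{tr}Q^2)^{k-1}$, with a lower bound that matches up to constants for every constant learning rate and every initialization scale. The gain can be polynomial in the dimension. We also settle $k=1$ and $k=2$, and we allow unbounded links and noisy labels. For $k\ge2$ we cover target directions of vanishing variance. Under a global sign condition on the link, every sufficiently large learning rate works and recovery persists forever. Finally, for Hermite links we prove that SGD converges in direction to a ridge regression estimator. This estimator has the direction of the target only when the target is an eigenvector of $Q$.

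## 1 Introduction

In a SIM, the label depends on the input only through a projection $\langle w^*,x\rangle$. The model is a standard test of whether gradient methods find low-dimensional structure. For isotropic Gaussian inputs, the cost of online SGD is set by the dimension and by the information exponent $k$ of the link function (Ben Arous et al., 2021).

For a general covariance $Q$, Braun, Minh and Imaizumi (2025), henceforth BMI, analyzed SGD with no projection, whitening or estimate of $Q$. Their main theorem replaces the dimension by $\operatorname{tr}Q$, provided that the variance along $w^*$ is comparable to $\|Q\|=1$. They left open the targets of small variance and strong recovery, and their statistical query lower bound does not match their upper bound. We therefore ask:

*"Which function of the covariance and the target is the sample complexity of vanilla SGD?"*

In the setting of BMI, the answer is as follows.

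| Exponent | BMI, upper bound (times a diverging factor) | This paper, upper and lower bound |
|---|---|---|
| $k=1$ | $\operatorname{tr}Q$ | $\operatorname{tr}Q^2$ |
| $k=2$ | $\operatorname{tr}Q\cdot\log^2(\operatorname{tr}Q)$ | $\operatorname{tr}Q^2\cdot\log^2(e\operatorname{tr}Q^2)$ |
| $k>2$ | $(\operatorname{tr}Q)^{k-1}$ | $(\operatorname{tr}Q^2)^{k-1}$ |

The gain comes from the gradient noise, whose covariance is roughly $Q$. When the learning rate is large, this noise overwrites the isotropic initialization with a random vector that favors directions of high variance. The correlation with the target rises from $(\operatorname{tr}Q)^{-1/2}$ to $(\operatorname{tr}Q^2)^{-1/2}$ before the signal plays any role.

In this regime the trajectory does not follow the population dynamics, and the norm of the weights need not stay near its initial value. We handle the first difficulty with an occupation-time estimate. For the second, we construct a norm, adapted to $Q$ and $w^*$, that increases on average along SGD and has dimension-free fluctuations.

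### 1.1 Related work

**Single Index Model.** Mousavi-Hosseini et al. (2023) treat anisotropic inputs with a gradient flow normalized by an estimate of $Q$, using at least $d$ samples. Ba et al. (2023) study a spike aligned with the target. Mousavi-Hosseini et al. (2025) obtain a trace-type effective dimension for mean-field Langevin dynamics. For phase retrieval, Braun, Loureiro et al. (2025) and Braun et al. (2026) analyze population dynamics under power-law and spiked covariances. The latter show that gradient descent is drawn to directions of high variance. With isotropic inputs, one can beat online SGD by smoothing the loss (Damian et al., 2023) or reusing data (Lee et al., 2024). Our subject is the unmodified algorithm, for which the theorem of BMI is the best anisotropic bound we know.

**Training dynamics.** The decomposition into a drift and a martingale, and the comparison with $\dot m=m^{k-1}$, come from Ben Arous et al. (2021). Tan and Vershynin (2023) showed that noise lets SGD leave zero correlation in isotropic phase retrieval. Arora et al. (2019) observed, for scale-invariant losses, that a growing norm acts as a decaying step size.

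The closest lower bound is due to Barzilai and Shamir (2026). They compare vanilla SGD with a random walk and obtain $\tilde\Omega(d^{\max(k-1,1)})$ for isotropic inputs, for many architectures, under an upper bound on the learning rate. Our lower bound uses the same picture and is specific to one neuron. It allows anisotropy and all constant learning rates, and it loses no logarithms.

### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\hat u=u/\|u\|$. The variables $Z,Z'$ are independent standard Gaussians. The Hermite polynomials are $H_j$, and $f_j=\mathbb E[f(Z)H_j(Z)]/\sqrt{j!}$. Positive constants $c,C,c_0,c_1,\dots$ depend only on the link, the fourth moment of the noise, and the parameter $K$ in the theorems, unless stated otherwise. A subscript $\delta$ allows dependence on the failure probability.

## 2 Learning a SIM

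**Model.** Let $d\ge2$, let $Q$ be positive definite, and let $\|w^*\|=1$. Put $\lambda=\langle w^*,Qw^*\rangle$. The samples are i.i.d., with
$$x^{(t)}\sim\mathcal N(0,Q),\qquad y^{(t)}=f\big(\langle x^{(t)},w^*\rangle/\sqrt\lambda\big)+\zeta^{(t)}.$$
The noise $\zeta^{(t)}$ is centered, independent of $x^{(t)}$, and has a finite fourth moment. It may be zero.

**Learning method.** We use the algorithm of BMI. The predictor is $\sigma(\langle w,x\rangle)$, where $\sigma$ is the ReLU, and the loss is $1-y\hat y$. Thus
$$w^{(t+1)}=w^{(t)}+\eta\,y^{(t)}\mathbf 1\{\langle w^{(t)},x^{(t)}\rangle>0\}\,x^{(t)}.\tag{2.1}$$
Unless stated otherwise, $w^{(0)}=rw'/\|w'\|$ with $w'\sim\mathcal N(0,I_d)$ and $r>0$. The rate $\eta>0$ may depend on $w^{(0)}$. Almost surely no iterate vanishes. Progress is measured by
$$m_t=\frac{\langle w^{(t)},Qw^*\rangle}{\|Q^{1/2}w^{(t)}\|\,\|Q^{1/2}w^*\|}.$$

## 3 Main Results

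### 3.1 Notation and Assumptions

**Assumption 1.** The link satisfies $|f(x)|\le C(1+|x|)^C$ and $\mathbb Ef(Z)=0$. The index $k=\min\{j\ge1:f_j\sigma_j\ne0\}$ is finite, and $f_k\sigma_k>0$.

Since $\sigma_j=0$ for odd $j\ge3$, either $k=1$ or $k$ is even. Define
$$G(m)=\mathbb E\big[Zf(Z)\mathbf 1\{mZ+\sqrt{1-m^2}\,Z'>0\}\big].$$
Assumption 4 of BMI asks that $G(m)\ge cm^{k^*-1}$ on some interval $[0,\gamma']$, where $k^*$ is the information exponent. (They print the opposite sign, which corresponds to replacing $y$ by $-y$ in (2.1).) By the expansions in Lemma 1, this gives $k=k^*$ and $f_k\sigma_k>0$. So their conditions on the link imply ours.

Some conclusions use the case $\gamma'=1$, which BMI assume when they discuss strong recovery.

**Assumption 2.** We have $k\ge2$ and $G>0$ on $(0,1]$.

**Example of link function.** For even $k$ and $f=\operatorname{sign}(\sigma_k)H_k$, Lemma 1 gives $G(m)=f_k\sigma_k\,m^{k-1}(k-(k-1)m^2)$. Both assumptions hold.

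The covariance enters through
$$d_1=\frac{\operatorname{tr}Q}{\lambda},\qquad d_2=\frac{\operatorname{tr}Q^2}{\lambda^2},\qquad d_*=\min(d_1,d_2),\qquad \kappa=\frac{\|Q^{3/2}w^*\|}{\lambda^{3/2}}.$$
BMI assume that $\|Q\|\le K\lambda$ for a constant $K$. This implies $\kappa\le K$ and $d_2\le Kd_1$. The condition $\kappa\le K$ is much weaker: $\kappa=1$ for every eigenvector $w^*$, however small its eigenvalue.

For $\alpha\in(0,1]$, set
$$\Lambda(\alpha)=\begin{cases}1,&k=1,\\ \log(e/\alpha),&k=2,\\ \alpha^{2-k},&k>2,\end{cases}\qquad T_*=d_2\,\Lambda(d_*^{-1/2})^2,\qquad \eta_T=\frac{\|Q^{1/2}w^{(0)}\|}{\|Q\|_F\sqrt T}.$$
In this notation, the bound of BMI at a typical initialization is $d_1\Lambda(d_1^{-1/2})^2$ times a diverging factor.

### 3.2 Upper bounds on the sample complexity

**Theorem 1.** *Let Assumption 1 hold and let $\|Q\|\le K\lambda$. There is $c_0>0$ such that, for every $\delta\in(0,1)$, there are $\epsilon_\delta,C_\delta>0$ with the following property. If $d_1\ge C_\delta$, $T\ge C_\delta T_*$ and $\eta=\epsilon_\delta\eta_T$, then*
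$$\mathbb P(|m_T|\ge c_0)\ge1-\delta.$$

Since $c_0$ does not depend on $\delta$, the probability can be made $1-o(1)$ whenever $d_1$ and $T/T_*$ diverge. If $d_1$ is bounded, the initialization already has constant correlation (Lemma 5). For $k=1$ the proof gives $m_T\ge c_0$. For even $k$ the sign is not identifiable, because $(f,w^*)$ and $(f(-\,\cdot),-w^*)$ generate the same data.

**Remark 1.** Let $Q$ have eigenvalues $j^{-\omega}$ with $0<\omega<1$, let $\lambda$ be of constant order, and let $k>2$. The bound of BMI is $d^{(1-\omega)(k-1)}$. Ours is $d^{(1-2\omega)(k-1)}$ for $\omega<1/2$, and it does not depend on $d$ for $\omega>1/2$. The same exponents hold for a spike of strength $d^\omega$ that has constant overlap with $w^*$.

The next theorem weakens the covariance assumption and removes the upper limit on the learning rate.

**Theorem 2.** *Let Assumption 1 hold with $k\ge2$, and let $\kappa\le K$. There is $c_0>0$ such that, for every $\delta\in(0,1)$, the following holds for some $C_\delta$. Suppose that either*

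*(i) $T\ge C_\delta T_*$ and $\eta=\eta_T$, or*

*(ii) $T\ge C_\delta\,d_2\Lambda(d_2^{-1/2})^2$, $w^{(0)}$ is any nonzero vector, and $\eta$ is any number with $\eta\ge\eta_T$.*

*Then $\max_{t\le T}|m_t|\ge c_0$ with probability at least $1-\delta$. If Assumption 2 also holds, then*
$$\mathbb P\big(|m_t|\ge c_0\text{ for all }t\ge T\big)\ge1-\delta.$$

When $\|Q\|\le K\lambda$, the sample size in (ii) is of order $T_*$. So this order is reached with no tuning, even from $m_0=0$.

### 3.3 A matching lower bound

Let $\varrho=\|Q\|_F^2/\|Q\|^2$ be the stable rank of $Q$.

**Theorem 3.** *Let Assumption 1 hold and let $\kappa\le K$. If $k=1$, suppose also that $\|Q\|\le K\lambda$. Fix $\nu>0$ and $\delta\in(0,1/2)$. There are $c_\delta,C_\delta>0$, also depending on $\nu$, such that if $d_2\ge C_\delta$ and $\varrho\ge d_2^{\,\nu}$, then for all $r$ and $\eta$,*
$$\mathbb P\Big(\max_{t\le c_\delta T_*}|m_t|>\delta\Big)\le\delta.$$

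In the setting of BMI we have $\varrho\ge d_2/K^2$, so the condition on $\varrho$ is automatic. Theorems 1 and 3 then give the table in the introduction.

**Remark 2.** Take $Q=\operatorname{diag}(1,\dots,1,\lambda)$, $w^*=e_d$, $\lambda=d^{-\omega}$ with $\omega>0$, and $k>2$. By Theorems 2 and 3, the best time to reach constant correlation is of order $d^{k-1}\lambda^{-k}$. The formula of BMI would give $d^{k-1}\lambda^{1-k}$, so it does not extend to targets of small variance.

### 3.4 The long-time limit

**Theorem 4.** *Let Assumptions 1 and 2 hold. Fix any $Q$, $w^*$, $\eta>0$ and $w^{(0)}\ne0$. The following hold almost surely.*

1. *If $w^*$ is not an eigenvector of $Q$, then $|m_t|$ does not tend to $1$.*
2. *If $f=\operatorname{sign}(\sigma_k)H_k$, the direction of $w^{(t)}$ converges to that of $\pm(Q+\mu I)^{-1}Qw^*$, for a possibly random root $\mu>0$ of*
$$\sum_j q_j(w_j^*)^2\,\pi_j\Big(\pi_j-\frac{k-1}k\Big)=0,\qquad \pi_j=\frac{q_j}{q_j+\mu}.\tag{3.1}$$
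*Here $q_j$ are the eigenvalues of $Q$, and $w_j^*$ are the coordinates of $w^*$ in an eigenbasis. In particular, $|m_t|\to1$ if $w^*$ is an eigenvector.*
3. *If moreover $q_j=j^{-\omega}$ with $\frac k{k+1}<\omega<1$, and $(w_j^*)^2=1/d$ for all $j$, then $\lim_t m_t^2\le C(k,\omega)\,d^{\omega-1}$.*

Part 1 shows that the strong recovery suggested heuristically in the appendix of BMI fails in general. Part 3 shows that the hypothesis on $\kappa$ cannot simply be removed from Theorem 2.

## 4 Proof of Theorems 1 and 2

Throughout, $\kappa\le K$, and $\|Q\|\le K\lambda$ if $k=1$. We condition on $w^{(0)}$ and write $\mathbb E_t$ for expectation given the first $t$ samples. It suffices to bound each failure probability by a fixed multiple of $\delta$.

### 4.1 Analysis of the population dynamics

Write $x^{(t)}=Q^{1/2}z_t$ and set
$$A=Q/\lambda,\qquad\theta=Q^{1/2}w^*/\sqrt\lambda,\qquad u_t=Q^{1/2}w^{(t)}/(\eta\lambda),\qquad R=\|u_0\|.$$
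Then $\|\theta\|=1$, $m_t=\langle\theta,\hat u_t\rangle$, $\operatorname{tr}A=d_1$, $\operatorname{tr}A^2=d_2$ and $R=(\eta_T/\eta)\sqrt{Td_2}$. By direct computation and Cauchy–Schwarz,
$$\langle\theta,A^{-1}\theta\rangle=1\le\langle\theta,A\theta\rangle\le\|A\theta\|=\kappa\le\|A\|\le\sqrt{d_2}.\tag{4.1}$$
The update becomes
$$u_{t+1}=u_t+Ag_t,\qquad g_t=y^{(t)}\mathbf 1\{\langle u_t,z_t\rangle>0\}z_t=\nabla\Phi(u_t)+\xi_t,$$
where $\Phi(u)=\mathbb E[f(\langle\theta,z\rangle)\sigma(\langle u,z\rangle)]$ and $\mathbb E_t\xi_t=0$.

Let $a(u)=\chi\langle\theta,u\rangle$. Here $\chi=1$ if $k=1$, and $\chi\in\{\pm1\}$ is the sign of $\langle\theta,u\rangle$ if $k$ is even. The function $a$ is convex, with subgradient $\chi\theta$. We write $m=\langle\theta,\hat u\rangle$.

**Lemma 1.** *Let $\phi(m)=\sum_{j\ge k}f_j\sigma_jm^j$, $\psi(m)=-(2\pi)^{-1/2}\,\mathbb Ef(\sqrt{1-m^2}\,Z)$ and $p=G+m\psi$. For all $u\ne0$,*
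$$\Phi(u)=\|u\|\phi(m),\qquad\nabla\Phi(u)=p(m)\theta-\psi(m)\hat u,\qquad\phi=mp-\psi,\tag{4.2}$$
$$|p|\le C|m|^{k-1},\qquad|\psi|+|\phi|\le C|m|^k,\qquad\chi\langle A\theta,\nabla\Phi\rangle\ge c|m|^{k-1}-C|m|^k.\tag{4.3}$$
*There is a constant $\gamma\in(0,1/4)$ such that, for $|m|\le2\gamma$,*
$$\chi\langle A\theta,\nabla\Phi\rangle\ge c|m|^{k-1},\qquad\langle A\hat u,\nabla\Phi\rangle\le C|m|^{k-1},\qquad \phi(m)/m^k\ge c.\tag{4.4}$$

*Proof.* The formula for $\Phi$ is its Hermite expansion. For $|m|<1$, write $\hat u=m\theta+\sqrt{1-m^2}\,\theta_\perp$. The component of $\nabla\Phi$ along $\theta$ is $G(m)$. As in BMI, the component along $\theta_\perp$ is
$$(2\pi)^{-1/2}\,\mathbb E\big[f(Z)e^{-m^2Z^2/(2(1-m^2))}\big]=-\sqrt{1-m^2}\,\psi(m).$$
All other components vanish. So $\nabla\Phi=G\theta-\psi\,(\hat u-m\theta)$, which also holds for $|m|=1$. Euler's identity gives $\phi=mp-\psi$.

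Differentiating $\|u\|\phi(m)$ shows that $p=\phi'$ and $\psi=m\phi'-\phi$ on $(-1,1)$. The defining formulas show that $p$ and $\psi$ are bounded on $[-1,1]$. Hence, with $b=f_k\sigma_k>0$ and uniformly on $[-1,1]$,
$$p=kb\,m^{k-1}+O(|m|^k),\qquad\psi=(k-1)b\,m^k+O(|m|^{k+1}).$$
Together with (4.1), this gives (4.3) and the first and last bounds in (4.4). For the middle one, $\langle A\hat u,\nabla\Phi\rangle\le\kappa|p|-\psi\langle\hat u,A\hat u\rangle$. If $k$ is even, then $\psi\ge0$ near $0$. If $k=1$, then $\|A\|\le K$. ∎

### 4.2 Analysis of the noisy dynamics

Set
$$a_t=a(u_t),\qquad S_t=\sum_{j<t}|m_j|^{k-1},\qquad X_t=a_0+S_t.$$
For $k=1$ this means $S_t=t$. The quantity $X_t$ measures the signal received up to time $t$, and we compare both $a_t$ and $\|u_t\|$ with it.

By Doob's inequality and Lemma 6, predictable vectors with $\|v_j\|\le v$ satisfy
$$\mathbb E\max_{s\le t\le n}\Big|\sum_{j=s}^{t-1}\langle v_j,\xi_j\rangle\Big|\le Cv\sqrt n.\tag{4.5}$$

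**Lemma 2.** *For each $n\ge1$ there are random variables $F_n,E_n\ge0$, with $\mathbb EF_n\le C\sqrt n$ and $\mathbb EE_n\le C\sqrt{nd_2}$, such that the following hold for all $s\le t\le n$.*

*(a) $a_t\le a_0+CS_t+F_n$.*

*(b) If $|m_j|\le\gamma$ for all $s<j<t$, then*
$$a_t\ge a_s+c(S_t-S_s)-F_n,\qquad\|u_t\|\le\|u_s\|+C(S_t-S_s)+E_n.$$

*Proof.* We have $|\langle A\theta,\nabla\Phi\rangle|\le C|m|^{k-1}$, so (4.5) gives (a).

By convexity, $a_{j+1}\ge a_j+\chi_j\langle A\theta,g_j\rangle$. Sum over $j$, and use (4.4) and (4.5). The drift of the step $j=s$ costs at most a constant, which we add to $F_n$.

For the norm, let $W(u)=(\|u\|^2+nd_2)^{1/2}$, so that $0\le W(u)-\|u\|\le\sqrt{nd_2}$. By concavity of the square root,
$$W(u_{j+1})\le W(u_j)+\frac{\langle Au_j,g_j\rangle}{W(u_j)}+\frac{\|Ag_j\|^2}{2\sqrt{nd_2}}.$$
The conditional mean of the middle term is at most $C|m_j|^{k-1}$ for $s<j<t$, and at most $C\sqrt{d_2}$ for $j=s$. Its martingale part is covered by (4.5) with $v=\sqrt{d_2}$. The last terms, summed over all $j<n$, have expectation at most $C\sqrt{nd_2}$. ∎

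The next lemma shows that the noise creates correlation from any starting point. Its proof is a discrete form of the classical Tanaka bound on occupation times.

**Lemma 3.** *Let $k\ge2$, $L\ge1$ and $\delta>0$. There are $\epsilon>0$ and $n_0$, depending on $L$ and $\delta$ but not on $u_0$, such that for $n\ge n_0$ the following has probability at least $1-\delta$: either $S_n\ge L\sqrt n$, or $a_t\ge\epsilon\sqrt n$ for at least $n/2$ indices $t<n$.*

*Proof.* Let $\tau=n\wedge\min\{t:S_t\ge L\sqrt n\}$, so that $S_\tau\le2L\sqrt n$. Put $\ell=\epsilon\sqrt n$ and $V(x)=\sqrt{x^2+\ell^2}$. This function is convex and 1-Lipschitz, and $V''\ge1/(12\ell)$ on $[-2\ell,2\ell]$. Hence
$$V(x+h)\ge V(x)+V'(x)h+\frac{h^2}{24\ell}\mathbf 1\{|x|\le\ell,\ |h|\le\ell\}.$$
Apply this with $x=\langle\theta,u_t\rangle$ and $h=\langle A\theta,g_t\rangle$. If $|m_t|\le1/2$ and $\ell$ exceeds a large constant, Lemma 6 gives
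$$\mathbb E_t[h^2\mathbf 1\{|h|\le\ell\}]\ge\mathbb E_th^2-\ell^{-2}\mathbb E_th^4\ge c.$$
Also $|\mathbb E_th|\le C|m_t|^{k-1}$. Summing up to $\tau$ and taking expectations,
$$\frac c\ell\,\mathbb E\,\#\{t<\tau:a_t\le\ell,\ |m_t|\le\tfrac12\}\le\mathbb E|\langle\theta,u_\tau-u_0\rangle|+C\,\mathbb ES_\tau\le CL\sqrt n.$$
At most $2^{k-1}S_\tau$ indices $t<\tau$ have $|m_t|>1/2$. Therefore $\mathbb E\,\#\{t<\tau:a_t\le\ell\}\le C\epsilon Ln$. Take $\epsilon=\delta/(2CL)$ and use Markov's inequality. On the event $S_n<L\sqrt n$ we have $\tau=n$, which gives the claim. ∎

Now fix a horizon $T$, and define
$$N=R+\sqrt{Td_2},\qquad\alpha=\frac{|a_0|+\sqrt T}{N}\in(0,1].$$
For numbers $c_1\in(0,1]$ and $C_1,\Gamma\ge1$, consider the event
$$a_t\ge c_1X_t-\Gamma\sqrt T\quad\text{and}\quad\|u_t\|\le C_1X_t+\Gamma N\qquad\text{for all }t\le T.\tag{4.6}$$

**Proposition 1.** *There is $C_2$, depending also on $c_1,C_1,\Gamma,\delta$, such that the following holds if*
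$$T\ge C_2N\Lambda(\alpha).\tag{4.7}$$
*Outside an event of probability $\delta$, (4.6) implies $X_T\ge4\Gamma N/c_1$, and hence $a_T/\|u_T\|\ge c_1/(2C_1+c_1)$.*

*Proof.* The last implication follows by substituting into (4.6). If $k=1$, then $X_T\ge T-R$, and the claim is immediate.

Let $k\ge2$. Constants $c_*,C_*$ may depend on $c_1,C_1,\Gamma,\delta$, but not on $C_2$. Put $L=2\Gamma/c_1$ and $n=\lceil T/2\rceil$. Work on the event of Lemma 3, applied with $2L$. Suppose that (4.6) holds and $X_T<2LN$. Then $\|u_t\|\le C_*N$ for all $t\le T$.

We first show that $X_n\ge L\sqrt T$. This is clear if $a_0\ge L\sqrt T$ or $S_n\ge2L\sqrt n$. Otherwise $\alpha\le(L+1)\sqrt T/N$, and Lemma 3 gives
$$S_n\ge c_*T\Big(\frac{\sqrt T}N\Big)^{k-1}\ge c_*\sqrt T\,\frac TN\,\alpha^{k-2}\ge c_*C_2\sqrt T\ge L\sqrt T$$
for $C_2$ large.

For $n\le t\le T$, (4.6) now gives $a_t\ge c_1X_t/2$. So $x_t=X_t/N$ satisfies
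$$x_n\ge\alpha/2,\qquad x_{t+1}\ge x_t+c_*x_t^{k-1}/N.$$
Passing from a level $x<2L$ to the level $2x$ takes at most $C_*Nx^{2-k}$ steps. Summing over $x=2^i\alpha/2$, the level $2L$ is reached within $C_*N\Lambda(\alpha)$ steps. For $C_2$ large this is less than $T-n$, a contradiction. ∎

**Checking (4.7).** In Theorem 1 and in case (i) of Theorem 2, we have $\sqrt{Td_2}\le R\le C_\delta\sqrt{Td_2}$. By Lemma 5, with probability at least $1-\delta$,
$$\alpha\ge c_\delta\big(|m_0|+d_2^{-1/2}\big)\ge c_\delta'\,d_*^{-1/2}.$$
In case (ii), $R\le\sqrt{Td_2}$, so $\alpha\ge d_2^{-1/2}/2$. In all cases $N\le C_\delta\sqrt{Td_2}$. Thus (4.7) holds once $T$ is a large multiple of $d_2\Lambda(\alpha)^2$, which is what the theorems assume.

**Trajectories with small correlation.** Suppose that $|m_t|\le\gamma$ for all $t\le T$. Lemma 2(b) with $s=0$ and Markov's inequality give (4.6) outside an event of probability $\delta$. Here only $\Gamma$ depends on $\delta$. By Proposition 1, outside an event of probability $O(\delta)$,
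$$\max_{t\le T}|m_t|>\gamma\qquad\text{or}\qquad a_T/\|u_T\|\ge c.\tag{4.8}$$
This proves the first conclusion of Theorem 2.

### 4.3 Control of the last iterate: proof of Theorem 1

Here $\|A\|\le K$ and $R=\sqrt{Td_2}/\epsilon_\delta$. Let $\beta\in(0,\gamma)$ be a small constant, independent of $\delta$. The constants below do not depend on $\beta$.

Since $d_1\ge C_\delta$, Lemma 5 gives $|m_0|\le\beta$ with probability at least $1-\delta$. Each of
$$F_T,\quad E_T,\quad\max_{t\le T}\Big\|\sum_{j<t}A\xi_j\Big\|,\quad\Big(\sum_{j<T}\|Ag_j\|^2\Big)^{1/2},\quad\max_{s\le t\le T}\Big|\sum_{j=s}^{t-1}\langle A\nabla\Phi(u_j),\xi_j\rangle\Big|$$
has expectation at most $C\sqrt{Td_2}=C\epsilon_\delta R$. Choose $\epsilon_\delta\le1$ so that all five are at most $\beta R$ with probability at least $1-\delta$. By (4.8), we may assume that $\tau=\min\{t:|m_t|>\gamma\}$ is at most $T$.

**At time $\tau$.** Since $\|A\nabla\Phi\|\le C|m|^{k-1}$, we have $\|u_\tau\|\ge R-CS_\tau-\beta R$. Lemma 2(b) gives
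$$cS_\tau\le a_\tau+2\beta R\le\|u_\tau\|+2\beta R.$$
Together these give $\|u_\tau\|\ge cR$ for small $\beta$. They also give $a_\tau\ge-2\beta R$, which excludes $m_\tau<-\gamma$ when $k=1$. Moreover,
$$|m_\tau-m_{\tau-1}|\le2\|Ag_{\tau-1}\|/\|u_\tau\|\le\gamma.$$
By (4.2) and (4.4), $\Phi(u_\tau)\ge2c_2R$ for a constant $c_2>0$.

**After time $\tau$.** Let $t\le T$, and suppose that $\Phi(u_j)\ge c_2R$ for $\tau\le j<t$. Then $\|u_j\|\ge cR$ for these $j$. Since $\langle\nabla\Phi,A\nabla\Phi\rangle\ge0$, Lemma 7 gives
$$\Phi(u_t)\ge2c_2R-\beta R-C\beta^2R\ge c_2R.$$
By induction, this holds on all of $[\tau,T]$. As $\Phi(u)\le C|\langle\theta,u\rangle|$, we get $|a_t|\ge cR$ there. Each step has length at most $\beta R$, so $a_t$ stays positive.

Let $s$ be the last time in $[\tau,T]$ with $|m_s|>\gamma$. Then $a_s>\gamma\|u_s\|\ge cR$, and Lemma 2(b) yields
$$\frac{a_T}{\|u_T\|}\ge\frac{\gamma\|u_s\|+c(S_T-S_s)-\beta R}{\|u_s\|+C(S_T-S_s)+\beta R}\ge c_0.\qquad∎$$

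### 4.4 Control of the growth of $\|u_t\|$: proof of Theorem 2

When $|m_t|>\gamma$, the drifts of $a_t$ and $\|u_t\|$ may be negative. The next lemma uses a different norm, whose drift is nonnegative everywhere.

**Lemma 4.** *Under Assumption 2, for each $n$ there is $F_n'\ge0$ with $\mathbb EF_n'\le C\sqrt n$ such that $\|u_t\|\ge cX_t-F_n'$ for all $t\le n$.*

*Proof.* The function $\phi$ is even, $G$ is odd, and both are continuous. Since $\langle\theta,\nabla\Phi\rangle=G$ and $\phi(0)=0$, integrating along $\theta$ gives $\phi>0$ on $(0,1]$. With the expansions at $0$, this yields
$$\min\{mG(m),\phi(m)\}\ge c|m|^k\qquad\text{on }[-1,1].\tag{4.9}$$
For a small constant $\mu\in(0,1)$, define
$$B=(A+\mu I+\mu^2A^2)^{-1},\qquad P=AB,\qquad\|u\|_B=\|B^{1/2}u\|,\qquad U(u)=\|u\|_B+\mu^{3/4}a(u).$$
Until $\mu$ is fixed, constants do not depend on it. The matrices commute, and $B$ is bounded above by each of $A^{-1}$, $\mu^{-1}I$ and $\mu^{-2}A^{-2}$. Hence
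$$0\preceq P\preceq I,\qquad\|u\|_B\le\mu^{-1/2}\|u\|,\qquad\|Pu\|\le\mu^{-1}\|u\|_B.$$
Put $\varepsilon=\langle(I-P)\theta,\hat u\rangle$. Since $I-P=(\mu I+\mu^2A^2)B$, (4.1) gives
$$|\varepsilon|\le\big(\mu\|A^{-1/2}\theta\|+\mu\|A\theta\|\big)\|\hat u\|_B\le(1+K)\mu\|\hat u\|_B.$$

Let $h=\langle\hat u,P\hat u\rangle\le1$. Cauchy–Schwarz gives $h\ge\langle P\hat u,\theta\rangle^2=(m-\varepsilon)^2$. So $h'=\max(h,m^2)$ lies in $[m^2,1]$, and $|h-h'|\le2|\varepsilon|$. The expression $mp-\psi h'$ is affine in $h'$. It equals $mG$ at $h'=m^2$ and $\phi$ at $h'=1$. By (4.3) and (4.9),
$$\langle P\hat u,\nabla\Phi\rangle=p\,(m-\varepsilon)-\psi h\ge c|m|^k-C\mu|m|^{k-1}\|\hat u\|_B.$$

The convex function $U$ has a subgradient $\partial U$ with $A\,\partial U=P\hat u/\|\hat u\|_B+\mu^{3/4}\chi A\theta$. Using $\|\hat u\|_B\le\mu^{-1/2}$ and (4.3),
$$\langle A\,\partial U,\nabla\Phi\rangle\ge\big(c\mu^{1/2}-C\mu^{3/4}\big)|m|^k+\big(c\mu^{3/4}-C\mu\big)|m|^{k-1}.$$
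Fix $\mu$ so that both coefficients are positive. Then $\|A\,\partial U\|\le C$. Convexity and (4.5) give $U(u_t)\ge U(u_0)+cS_t-F_n''$ for $t\le n$, with $\mathbb EF_n''\le C\sqrt n$. Finally, $U(u_0)\ge ca_0$ and $U(u_t)\le C\|u_t\|$. ∎

**End of the proof of Theorem 2.** Fix $t\le n$. If some $s\le t$ has $|m_s|>\gamma$, take the last one. Lemmas 4 and 2(a) give
$$a_s>\gamma\|u_s\|\ge cX_s-F_n',\qquad\|u_s\|<a_s/\gamma\le C(X_s+F_n).$$
If there is none, take $s=0$. In either case, Lemma 2(b) on $[s,t]$ gives
$$a_t\ge c_1X_t-\tilde F_n,\qquad\|u_t\|\le C_1X_t+R+\tilde E_n,$$
where $\tilde F_n=F_n+F_n'$ and $\tilde E_n=E_n+CF_n$.

By Markov's inequality, with probability at least $1-C\Gamma^{-1}\sum_{i\ge0}2^{-i/2}$,
$$\tilde F_{2^iT}\le\Gamma2^i\sqrt T\quad\text{and}\quad\tilde E_{2^iT}\le\Gamma2^i\sqrt{Td_2}\qquad\text{for all }i\ge0.$$
Take $\Gamma=C/\delta$. On this event (4.6) holds. Also, for all $t\ge T$,
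$$a_t\ge c_1X_t-e_t,\qquad\|u_t\|\le C_1X_t+e_t,\qquad e_t:=2\Gamma Nt/T.$$
Outside an event of probability $\delta$, Proposition 1 gives $X_T\ge2e_T/c_1$. Whenever $X_t\ge2e_t/c_1$, we have
$$a_t\ge c_1X_t/2,\qquad|m_t|\ge c_0:=\frac{c_1}{2C_1+c_1},\qquad X_{t+1}\ge X_t+c_0^{k-1}.\tag{4.10}$$
If $C_2$ in (4.7) is large, then $c_0^{k-1}\ge4\Gamma N/(c_1T)$, so $X_{t+1}\ge2e_{t+1}/c_1$. By induction, (4.10) holds for every $t\ge T$. ∎

## 5 Conclusion

Under the hypotheses of Theorems 1–3, vanilla SGD with the best constant learning rate reaches constant correlation in $\Theta(T_*)$ steps. In the setting of BMI, the effective dimension is therefore $\operatorname{tr}Q^2$. The bias toward directions of high variance speeds up weak recovery, but it prevents strong recovery unless the target is an eigenvector.

Our lower bound concerns this algorithm with a constant step, and it does not cover schedules or other methods. The sample complexity for unbounded $\kappa$ remains open. By Theorem 4, it can be infinite in the sense that the limiting correlation vanishes as $d$ grows.

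## References

- S. Arora, Z. Li, K. Lyu (2019). Theoretical analysis of auto rate-tuning by batch normalization. *ICLR*.
- J. Ba, M. A. Erdogdu, T. Suzuki, Z. Wang, D. Wu (2023). Learning in the presence of low-dimensional structure: a spiked random matrix perspective. *NeurIPS*.
- D. Barzilai, O. Shamir (2026). Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704.
- G. Ben Arous, R. Gheissari, A. Jagannath (2021). Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR* 22.
- M. Benaïm (1999). Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*.
- G. Braun, H. Bao, W. Huang, M. Imaizumi (2026). Spectral gradient descent mitigates anisotropy-driven misalignment: a case study in phase retrieval. arXiv:2601.22652.
- G. Braun, B. Loureiro, H. Q. Minh, M. Imaizumi (2025). Fast escape, slow convergence: learning dynamics of phase retrieval under power-law data. arXiv:2511.18661.
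- G. Braun, H. Q. Minh, M. Imaizumi (2025). Learning a single index model from anisotropic data with vanilla stochastic gradient descent. *AISTATS*. arXiv:2503.23642.
- A. Damian, E. Nichani, R. Ge, J. D. Lee (2023). Smoothing the landscape boosts the signal for SGD. *NeurIPS*.
- J. D. Lee, K. Oko, T. Suzuki, D. Wu (2024). Neural network learns low-dimensional polynomials with SGD near the information-theoretic limit. arXiv:2406.01581.
- A. Mousavi-Hosseini, D. Wu, M. A. Erdogdu (2025). Learning multi-index models with neural networks via mean-field Langevin dynamics. *ICLR*.
- A. Mousavi-Hosseini, D. Wu, T. Suzuki, M. A. Erdogdu (2023). Gradient-based feature learning under structured data. *NeurIPS*.
- Y. S. Tan, R. Vershynin (2023). Online stochastic gradient descent with arbitrary initialization solves non-smooth, non-convex phase retrieval. *JMLR* 24.

# Supplementary Material

Section A contains three technical lemmas. Sections B and C prove Theorems 3 and 4.

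## A Technical lemmas

**Lemma 5.** *With probability at least $1-\delta$, we have $c_\delta\le|m_0|\sqrt{d_1}\le C_\delta$.*

*Proof.* We have $m_0=\langle A^{1/2}\theta,w'\rangle/\|A^{1/2}w'\|$. The numerator is a centered Gaussian with variance in $[1,K]$. The variable $Y=\|A^{1/2}w'\|^2/d_1$ has mean $1$, so Markov's inequality bounds its upper tail. For the lower tail,
$$\mathbb P(Y\le\epsilon)\le e\,\mathbb Ee^{-Y/\epsilon}=e\det\Big(I+\frac{2A}{\epsilon d_1}\Big)^{-1/2}\le e\,(1+2/\epsilon)^{-1/2}.\qquad∎$$

**Lemma 6.** *For every predictable matrix or row vector $M$,*
$$\mathbb E_t\|Mg_t\|^4+\mathbb E_t\|M\xi_t\|^4\le C\|M\|_F^4.$$
*If $|m_t|\le1/2$, then also $\mathbb E_t\|Mg_t\|^2\ge c\|M\|_F^2$.*

*Proof.* The upper bound follows from Cauchy–Schwarz, the independence of the label noise, and $\mathbb E\|Mz\|^8\le C\|M\|_F^8$.

For the lower bound it suffices to treat one unit row $v$. Write $\langle\hat u_t,z\rangle=m_tZ+\sqrt{1-m_t^2}\,Z'$ with $Z=\langle\theta,z\rangle$. For small $c$, the event $\{|f(Z)|\ge c,\ Z'>|Z|\}$ has a probability $p_0>0$ that does not depend on $u_t$. On this event $\langle u_t,z\rangle>0$. Moreover, $\mathbb P(|\langle v,z\rangle|\le p_0/2)\le p_0/2$ and $\mathbb E[y^2\mid z]\ge f(Z)^2$. Hence $\mathbb E_t\langle v,g_t\rangle^2\ge c^2(p_0/2)^3$. ∎

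**Lemma 7.** *For $u\ne0$ and all $v$, we have $|\Phi(u+v)-\Phi(u)-\langle\nabla\Phi(u),v\rangle|\le C\|v\|^2/\|u\|$.*

*Proof.* The left side is at most
$$\mathbb E\big[|f(\langle\theta,z\rangle)|\,|\langle v,z\rangle|\,\mathbf 1\{|\langle u,z\rangle|\le|\langle v,z\rangle|\}\big].$$
This is at most $C\|v\|$, which suffices when $\|v\|>\|u\|/2$.

Otherwise, write $z=Z\hat u+z'$ with $z'\perp u$, and let $Y=|\langle v,z'\rangle|$. On the event in the indicator, $|Z|\le2Y/\|u\|\le Y/\|v\|$. Consequently $|\langle v,z\rangle|\le2Y$ and
$$|f(\langle\theta,z\rangle)|\le C\big(1+|\langle\theta,z'\rangle|+Y/\|v\|\big)^C.$$
Given $z'$, the event has probability at most $2Y/\|u\|$. Integrate over $Z$, and then apply Cauchy–Schwarz in $z'$. ∎

## B Proof of Theorem 3

Constants may now depend on $\nu$, and $o(1)$ refers to $\varrho\to\infty$. Let $\bar m=d_*^{-1/2}$ and $T=\lfloor\epsilon T_*\rfloor$, where $\epsilon$ is small and will be chosen in terms of $\delta$.

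We have $d_1\ge d_2/\|A\|=\varrho\|A\|$ and $d_2\ge\varrho\|A\|$. Together with $\varrho\ge d_2^{\,\nu}$, this gives
$$\bar m^2\|A\|\le\varrho^{-1},\qquad\log(2T)+\log(e/\bar m)\le C\log\varrho,\qquad\sqrt{T/d_2}\le\sqrt\epsilon\,\Lambda(\bar m).\tag{B.1}$$
Set $\beta=\delta$ if $k=1$, and $\beta=\bar m\varrho^{1/(4k)}=o(1)$ if $k\ge2$. Let $\tau=\min\{t:|m_t|>\beta\}$ and $N_t^2=R^2+td_2$. We show that $\tau>T$ with probability $1-O(\delta)$.

**Step 1: the norm grows like that of a random walk.** Let $Y_t=u_0+\sum_{j<t}A\xi_j$. Then
$$\|Y_t\|^2=R^2+\sum_{j<t}\mathbb E_j\|A\xi_j\|^2+M_t,$$
where $M_t$ is a martingale with increments $2\langle AY_j,\xi_j\rangle+\|A\xi_j\|^2-\mathbb E_j\|A\xi_j\|^2$. Condition on $w^{(0)}$. Lemma 6 gives $\mathbb E\|Y_j\|^2\le CN_j^2$ and
$$\mathbb EM_n^2\le Cn\big(\|A\|^2N_n^2+d_2^2\big)\le CN_n^4\big(\varrho^{-1}+n^{-1}\big).$$
For $j<\tau$, it also gives $\mathbb E_j\|A\xi_j\|^2\ge cd_2-C\|A\|^2\ge c_3d_2$, with $c_3\le1$.

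Apply Doob's inequality with threshold $c_3N_n^2/4$ at each power of two $n\in[n_0,2T]$. Outside an event of probability $C(\varrho^{-1}\log\varrho+n_0^{-1})$,
$$\|Y_t\|^2\ge c_3N_t^2/2\qquad\text{for }n_0\le t\le\tau\wedge T.$$
Fix $n_0=\lceil C/\delta\rceil$.

For $j<\tau$, Lemma 1 gives $\|A\nabla\Phi(u_j)\|\le\Delta:=C(\beta^{k-1}+\beta^k\|A\|)$. We claim that $\Delta\Lambda(\bar m)\le C$. For $k=1$ this follows from $\|A\|\le K$. For $k\ge2$, (B.1) gives
$$\Delta\Lambda(\bar m)\le C\varrho^{1/4}\big(\bar m+\bar m^2\|A\|\big)\log\varrho=o(1).$$
Thus $\|u_t-Y_t\|\le t\Delta\le C\sqrt\epsilon\,N_t$ for $t\le\tau\wedge T$. For small $\epsilon$, we conclude that
$$\|u_t\|\ge cN_t\qquad\text{for }n_0\le t\le\tau\wedge T.\tag{B.2}$$

**Step 2: the first $n_0$ steps.** Whatever $r$ and $\eta$ are, the iterates $u_0,\dots,u_{n_0}$ lie in the span of
$$A^{1/2}w'/\sqrt{d_1},\quad Az_0/\sqrt{d_2},\quad\dots,\quad Az_{n_0-1}/\sqrt{d_2}.$$
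These are independent centered Gaussian vectors. Their covariances have trace $1$ and operator norm at most $1/\varrho$. So their Gram matrix has mean $I$ and entries of variance at most $2/\varrho$, and it is at least $I/2$ with probability $1-o(1)$.

The inner product of each vector with $\theta$ has variance at most $K^2\bar m^2$. Hence, with probability at least $1-\delta-o(1)$,
$$|m_t|\le C_\delta\bar m\qquad\text{for }0\le t\le n_0.\tag{B.3}$$

**Step 3: a closed inequality.** Let $\ell_t=\log_2(2T/t)$. On the range $T2^{-i}<t\le T2^{1-i}$ we have $\ell_t\ge i$. By Doob's inequality, the bound
$$\Big|\sum_{j<t}\langle A\theta,\xi_j\rangle\Big|\le C_\delta\sqrt t\,\ell_t$$
fails somewhere on this range with probability at most $C/(C_\delta i)^2$. Summing over $i\ge1$, it holds for all $1\le t\le T$ with probability at least $1-\delta$.

The drift of $\langle\theta,u_t\rangle$ is at most $C|m_t|^{k-1}$ in absolute value. With (B.2) and (B.3), we obtain $|m_0|\le\Gamma\bar m$ and
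$$|m_t|\le\Gamma\bar m\,\ell_t+\frac{CS_t}{\sqrt{td_2}}\qquad\text{for }1\le t\le\tau\wedge T.\tag{B.4}$$
Here $\Gamma$ depends on $\delta$ but not on $\epsilon$.

**Step 4: solving (B.4).** In each case we choose $\epsilon$ small and then $\varrho$ large.

*Case $k=1$.* The right side is at most $o(1)+C\sqrt\epsilon<\beta$.

*Case $k=2$.* Put $x=\Gamma\bar m\ell_1$. Then $S_1\le x$ and $S_{t+1}\le(1+C/\sqrt{td_2})S_t+x$. Hence $S_t\le tx\exp(2C\sqrt{t/d_2})$. Substituting into (B.4) and using (B.1),
$$|m_t|\le x\exp\big(3C\sqrt{T/d_2}\big)\le\Gamma\bar m\,\ell_1\,\varrho^{C'\sqrt\epsilon}<\beta.$$

*Case $k>2$.* Suppose that $|m_j|\le2\Gamma\bar m\ell_j$ for $1\le j<t$. Since $\ell_j^{k-1}\le C\sqrt{T/j}$, we get $S_t\le C(\Gamma\bar m)^{k-1}\sqrt{Tt}$. The last term of (B.4) is then at most $C\Gamma^{k-1}\sqrt\epsilon\,\bar m\le\Gamma\bar m$. By induction, $|m_t|\le2\Gamma\bar m\ell_t<\beta$.

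In every case $|m_t|<\beta$ for all $t\le\tau\wedge T$, so $\tau>T$. Replacing $\delta$ by a small multiple of $\delta$ completes the proof. ∎

## C Proof of Theorem 4

In parts 1 and 2, constants may depend on $Q$ and $w^*$. For any $\delta$, case (ii) of Theorem 2 applies with $K=\kappa$ once $T$ is large. By (4.10), almost surely $|m_t|\ge c_0$ and $\|u_t\|\ge ct$ for all large $t$.

The series $\sum\xi_t/(t+1)$ and $\sum\|\xi_t\|^2/(t+1)^2$ converge almost surely. By Kronecker's lemma, $t^{-1}\sum_{j<t}\xi_j\to0$. Thus $v_t=u_t/t$ eventually lies in a fixed compact set $\mathcal K\subset\{v\ne0:|m|\ge c_0\}$. It satisfies
$$v_{t+1}=v_t+\frac{A\nabla\Psi(v_t)+A\xi_t}{t+1},\qquad\Psi(v)=\Phi(v)-\tfrac12\langle v,A^{-1}v\rangle.\tag{C.1}$$
In particular, its increments are square summable.

**Part 1.** Suppose that $|m_t|\to1$. The increments of $v_t$ tend to $0$, so $\hat u_t\to\pm\theta$ with a fixed sign. Then $\nabla\Phi(u_t)\to\pm G(1)\theta$, and hence $v_t\to\pm G(1)A\theta\ne0$. This forces $A\theta$ to be parallel to $\theta$, so $w^*$ is an eigenvector.

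**Part 2.** Now $\phi(m)=bm^k$, so $\Psi$ is smooth away from $0$. We use a standard argument from stochastic approximation (see Benaïm, 1999). By Taylor's formula, for large $t$,
$$\Psi(v_{t+1})-\Psi(v_t)=\frac{\|A^{1/2}\nabla\Psi(v_t)\|^2+\langle A\nabla\Psi(v_t),\xi_t\rangle}{t+1}+O(\|v_{t+1}-v_t\|^2).$$
The martingale terms, multiplied by $\mathbf 1\{v_t\in\mathcal K\}$, form an $L^2$-bounded series. Since $\Psi$ is bounded on $\mathcal K$, it follows that $\sum_t\|\nabla\Psi(v_t)\|^2/t<\infty$.

By (C.1), for each $\epsilon>0$,
$$\max_{t\le s\le(1+\epsilon)t}\|v_s-v_t\|\le C\epsilon+o(1).$$
A limit point with $\nabla\Psi\ne0$ would therefore contribute a fixed amount to the last series infinitely often. So every limit point is critical.

Let $v\in\mathcal K$ be critical. Then $A^{-1}v=p\theta-\psi\hat v$, where $\psi=\frac{k-1}kmp>0$. Put $\mu=\lambda\|v\|/\psi$ and $P_\mu=Q(Q+\mu I)^{-1}$. Solving for $v$ gives
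$$\hat v=\frac{k}{(k-1)m}P_\mu\theta.$$
Taking the norm of this identity, and its inner product with $\theta$, yields
$$m^2=\Big(\frac k{k-1}\Big)^2\|P_\mu\theta\|^2=\frac k{k-1}\langle\theta,P_\mu\theta\rangle.\tag{C.2}$$
The second equality is (3.1). The left side of (3.1) is a rational function of $\mu$ that is positive at $\mu=0$, so it has finitely many roots. Each root determines $v$ up to sign.

Hence $\mathcal K$ contains finitely many critical points. Since the increments of $v_t$ tend to $0$, it converges to one of them. Multiplying by $Q^{-1/2}$ gives the limiting direction $\pm P_\mu w^*$.

**Part 3.** Write $\mu=J^{-\omega}$, so that $\pi_j=(1+(j/J)^\omega)^{-1}$. Define $\pi_j$ by this formula for all $j\ge1$. The sequence is decreasing. If (3.1) holds, its $d$-th term is nonpositive, and so are all later terms. Therefore
$$\Sigma(J):=\sum_{j=1}^\infty j^{-\omega}\pi_j\Big(\pi_j-\frac{k-1}k\Big)\le0.$$
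For $n=1,2$, the function $x^{-\omega}(1+x^\omega)^{-n}$ is decreasing and integrable on $(0,\infty)$, because $1/2<\omega<1$. Its integral is the Beta integral
$$I_n=\omega^{-1}\,\mathrm B\big(\omega^{-1}-1,\ n+1-\omega^{-1}\big),$$
so $I_2=(2-\omega^{-1})I_1$. By convergence of Riemann sums,
$$J^{\omega-1}\Sigma(J)\longrightarrow\Big(1+\frac1k-\frac1\omega\Big)I_1>0\qquad\text{as }J\to\infty.$$
Thus every root has $J\le J_0(k,\omega)$. By (C.2) and $\pi_j\le(J_0/j)^\omega$,
$$\lim_tm_t^2\le\frac{2J_0^\omega\sum_{j\ge1}j^{-2\omega}}{\sum_{j\le d}j^{-\omega}}\le C(k,\omega)\,d^{\omega-1}.\qquad∎$$
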